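\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym,enumerate}
\usepackage[left=2.5cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\def\zak{\null\hfill{$\Box$}\par\vspace*{0.2cm}}

\begin{document}
\begin{frontmatter}

\title{Worst-case level of the portmanteau test for the asymmetric power GARCH model when the orders are too large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The portmanteau statistic for the asymmetric power GARCH (APGARCH) model with estimated power $\delta$ has a chi-squared limit when no coefficient is null. A correct model with too many lags violates this condition. We determine how large the asymptotic level can then be. We assume positive first-lag ARCH coefficients, innovations with a fourth moment and a positive density near zero, and returns with a moment of order above $2\delta$. For any $\delta$, any number $m$ of autocovariances and any critical value, we construct APGARCH$(1,1)$ processes for which the APGARCH$(1,2)$ model is rejected with a limiting probability arbitrarily close to one. With a single null coefficient, the worst asymptotic level for this model is exactly $(1+\alpha)/2$ at the nominal level $\alpha$. We then fix any APGARCH$(1,1)$ process with positive coefficients and symmetric innovations, and add $k$ redundant GARCH lags to the fitted model. When $k\to\infty$ with $m\geq k$, the asymptotic level tends to $\alpha$ if and only if $m/k^2\to\infty$, and it tends to one if and only if $m/k^2\to0$.
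\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
Since \cite{E} and \cite{B}, the volatility of a financial return is commonly described by a recursion on the past returns. In the asymmetric power GARCH (APGARCH) model of \cite{DGE}, rises and falls receive different weights and the exponent $\delta>0$ is a parameter:
\begin{equation}\label{model}
\left\{\begin{aligned}
\varepsilon_t&=\zeta_t\eta_t,\\
\zeta_t^\delta&=\omega_0+\sum_{i=1}^q\left\{\alpha_{0i}^+(\varepsilon_{t-i}^+)^\delta+\alpha_{0i}^-(\varepsilon_{t-i}^-)^\delta\right\}+\sum_{j=1}^p\beta_{0j}\zeta_{t-j}^\delta .
\end{aligned}\right.
\end{equation}
Here $x^\pm=\max(0,\pm x)$ and $\omega_0>0$. The other coefficients are only required to be nonnegative. The models are therefore nested: an APGARCH$(1,1)$ process also satisfies \eqref{model} for all larger orders.

The choice of $(p,q)$ is usually validated by a portmanteau test. The method of \cite{BP} was carried over to the squared residuals of volatility models by \cite{LM} and \cite{BHK}. For the model \eqref{model}, \cite{CF} treated the case of a known power. \cite{BKS} treated the case of an estimated power, and obtained a $\chi^2_m$ limit for a statistic built on $m$ autocovariances. They assume that the parameter is an interior point, which excludes redundant lags. Their application suggests that this restriction matters. For the EUR/CAD exchange rate and $m=12$, the APGARCH$(1,1)$ model has a $p$-value of $0.536$, whereas the APGARCH$(1,2)$ model, which contains it, has a $p$-value of $0.000$.

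It is known that null coefficients change the limit laws. The quasi-maximum likelihood estimator (QMLE) then converges to the projection of a Gaussian vector on a cone; see \cite{A}, \cite{FZ} and \cite{FT}. The works closest to ours are \cite{JLZ}, for double autoregressions, and \cite{BJ}, for APGARCH models with covariates and a known power. Both derive the limit of a portmanteau statistic on the boundary. \cite{K} showed that the test of overidentifying restrictions does not control its size on the boundary, and \cite{CPR} gave bootstrap specification tests for GARCH models in this situation.

A nonstandard limit could still be close to the $\chi^2_m$ law, or be handled by a larger critical value. We prove two sharp results which rule this out.
\begin{itemize}
\item For the APGARCH$(1,2)$ model, under the assumptions of Section \ref{estimation}, the worst asymptotic level is exactly $\alpha$, $(1+\alpha)/2$ or $1$ when zero, one or two coefficients are null. This holds for every $\delta$ and every $m$. No finite critical value lowers the last value. The construction relies on the estimation of the power: on the same processes, the test with known power has a level below $(3+\alpha)/4$.
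\item Over-rejection is not confined to special processes. Take any APGARCH$(1,1)$ process with positive coefficients and symmetric innovations which satisfies those assumptions, and fit a large number $k$ of redundant GARCH lags. Among the choices $m\geq k$, the asymptotic level passes from $1$ to $\alpha$ when $m$ is of order $k^2$.
\end{itemize}
To our knowledge, neither these worst-case levels nor this threshold have been published.

Section \ref{estimation} gives the assumptions and the estimator. Section \ref{test} states the limit law, which adapts the boundary theory cited above, and then the two main theorems. Section \ref{numerical} gives explicit levels for Gaussian and Student innovations. Section \ref{data} returns to the exchange rates. The proofs are in Section \ref{proof}.

\section{Quasi-maximum likelihood estimation when some coefficients are null}\label{estimation}
Write $\vartheta=(\omega,\alpha_1^+,\dots,\alpha_q^+,\alpha_1^-,\dots,\alpha_q^-,\beta_1,\dots,\beta_p,\tau)'$ for a point of
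$$\Delta^\ast=\,]0,+\infty[\,\times[0,+\infty[^{2q+p}\times\,]0,+\infty[ .$$
The true value $\vartheta_0$ has last coordinate $\delta$, and $k$ denotes the number of its null coordinates. Let $\mathcal A_\vartheta^\pm(z)=\sum_i\alpha_i^\pm z^i$ and $\mathcal B_\vartheta(z)=1-\sum_j\beta_jz^j$. When $\sum_j\beta_j<1$, let $\zeta_t(\vartheta)$ be the stationary solution of
$$\zeta_t^\tau(\vartheta)=\omega+\sum_{i=1}^q\left\{\alpha_i^+(\varepsilon_{t-i}^+)^\tau+\alpha_i^-(\varepsilon_{t-i}^-)^\tau\right\}+\sum_{j=1}^p\beta_j\zeta_{t-j}^\tau(\vartheta).$$
The same recursion, run on $\varepsilon_1,\dots,\varepsilon_n$ from fixed initial values, gives $\tilde\zeta_t(\vartheta)$. The QMLE $\hat\vartheta_n$ is a measurable minimizer, over a set $\Delta$, of
$$\sum_{t=1}^n\tilde l_t(\vartheta),\qquad \tilde l_t(\vartheta)=\frac{\varepsilon_t^2}{\tilde\zeta_t^2(\vartheta)}+\log\tilde\zeta_t^2(\vartheta).$$
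We work under the following assumptions.

\textbf{A1:} $(\eta_t)$ is independent and identically distributed, $\E\eta_t^2=1$, $\kappa_\eta:=\E\eta_t^4<\infty$, and $\eta_t$ has a positive density near zero.

\textbf{A2:} $\Delta$ is a compact neighborhood of $\vartheta_0$ relative to $\Delta^\ast$, and $\sum_j\beta_j<1$ on $\Delta$.

\textbf{A3:} $(\varepsilon_t)$ is a strictly stationary and non-anticipative solution of \eqref{model}, and $\E|\varepsilon_t|^r<\infty$ for some $r>2\delta$.

\textbf{A4:} $\alpha_{01}^+>0$ and $\alpha_{01}^->0$. If $p>0$, no root is common to $\mathcal A_{\vartheta_0}^+$, $\mathcal A_{\vartheta_0}^-$ and $\mathcal B_{\vartheta_0}$, and $\alpha_{0q}^++\alpha_{0q}^-+\beta_{0p}\neq0$.

These conditions contain those of \cite{BKS}, except that $\vartheta_0$ need not be interior. In particular, their condition of eleven support points follows from \textbf{A1}. The consistency of the QMLE with unknown power is due to \cite{HZ}. We check in Lemma \ref{lem.J} that null coefficients do not affect it. We put
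$$G_t=\frac{\partial\log\zeta_t^2(\vartheta_0)}{\partial\vartheta},\qquad J=\E[G_tG_t'],$$
with right derivatives for the null coordinates. The components of $G_t$ will be called the \emph{scores}.

\section{Portmanteau test}\label{test}
Let $\hat s_t=\varepsilon_t^2/\tilde\zeta_t^2(\hat\vartheta_n)-1$ and $\hat G_t=\partial\log\tilde\zeta_t^2(\hat\vartheta_n)/\partial\vartheta$. Define
$$\hat r_i=\frac1n\sum_{t=i+1}^n\hat s_t\hat s_{t-i},\qquad \hat\kappa_\eta=\frac1n\sum_{t=1}^n(\hat s_t+1)^2,\qquad \hat J=\frac1n\sum_{t=1}^n\hat G_t\hat G_t'.$$
Let $\hat{\mathbf r}_m=(\hat r_1,\dots,\hat r_m)'$, and let $\hat C_m$ be the matrix with rows $-n^{-1}\sum_{t>i}\hat s_{t-i}\hat G_t'$, $1\leq i\leq m$. The statistic of \cite{BKS} is
$$Q_m=n\,\hat{\mathbf r}_m'\hat D^{-1}\hat{\mathbf r}_m,\qquad \hat D=(\hat\kappa_\eta-1)^2I_m-(\hat\kappa_\eta-1)\hat C_m\hat J^{-1}\hat C_m'.$$
For a critical value $c>0$, we write
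$$\mathcal R_m(c)=\lim_{n\to\infty}\Prob(Q_m>c).$$
The test of nominal level $\alpha\in\,]0,1[$ takes for $c$ the $(1-\alpha)$-quantile of the $\chi^2_m$ law. We then write $\mathcal R_m$ and call it the asymptotic level. In all our statements about $\mathcal R_m$, the limit in $n$ is thus taken first.

The limit law is best described in the space $L^2$, with $\langle X,Z\rangle=\E[XZ]$. Fix $t$ and put
$$s_t=\eta_t^2-1,\qquad \sigma^2=\kappa_\eta-1,\qquad u_i=s_{t-i}/\sigma .$$
The variables $u_1,\dots,u_m$ are orthonormal and span a space $\mathcal S_m$. Let $\mathcal G$ be the span of the scores. Let $\mathcal K\subseteq\mathcal G$ be the cone of the variables $\lambda'G_t$ such that $\lambda_i\geq0$ whenever the $i$-th coordinate of $\vartheta_0$ is null, and let $\Pi_{\mathcal K}$ be the projection on it. For a standard Gaussian vector $W$ of the Euclidean space $\mathcal G$, put
\begin{equation}\label{Lambda}
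w=\Prob(W\in\mathcal K),\qquad Y=W-\Pi_{\mathcal K}W,\qquad \Lambda_m=\sup_{U\in\mathcal S_m\setminus\{0\}}\frac{\langle U,Y\rangle^2}{\dist^2(U,\mathcal G)} .
\end{equation}

\begin{thm}\label{limit}
Under \textbf{A1}--\textbf{A4}, the statistic $Q_m$ converges in law to a variable which, given $\Lambda_m$, is noncentral chi-squared with $m$ degrees of freedom and noncentrality $\Lambda_m$. Consequently
\begin{equation}\label{bounds}
\alpha\ \leq\ \mathcal R_m\ \leq\ 1-(1-\alpha)w .
\end{equation}
The same holds for the test with known power, the score of $\tau$ being deleted.
\end{thm}
This theorem is proved in Section \ref{proof1}.

For $k=0$ we have $w=1$ and we recover the $\chi^2_m$ limit. For $k=1$ we have $w=1/2$. The next theorem shows that the upper bound in \eqref{bounds} can be approached, and that $w$ can be arbitrarily small as soon as $k=2$.

\begin{thm}\label{worst}
Let the fitted orders be $(p,q)=(1,2)$, and fix $\delta>0$.
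\begin{enumerate}[(a)]
\item Let $M\geq1$, $c>0$ and $\epsilon>0$. There is an APGARCH$(1,1)$ process with power $\delta$ and positive coefficients, whose innovation law is a symmetric mixture of three normal laws, with the following properties. It satisfies \textbf{A1}, \textbf{A3} and \textbf{A4} as an APGARCH$(1,2)$ process and, for every $\Delta$ satisfying \textbf{A2},
$$\mathcal R_m(c)>1-\epsilon\qquad\text{for all }m\leq M .$$
For this process, the test with known power has an asymptotic level below $(3+\alpha)/4$, for all $m$ and $\alpha$.
\item For every $m$ and $\alpha$, the supremum of $\mathcal R_m$ over the processes with power $\delta$ and exactly $k$ null coefficients, under \textbf{A1}--\textbf{A4}, is equal to
$$\alpha\ \text{ if }k=0,\qquad \frac{1+\alpha}2\ \text{ if }k=1,\qquad 1\ \text{ if }k=2 .$$
\end{enumerate}
\end{thm}
The proof is given in Section \ref{proof2}.

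For the process in (a), the APGARCH$(1,1)$ model is accepted with limiting probability $1-\alpha$. The rejection of the larger model has two causes. First, $u_1$ is almost in $\mathcal G$, so an active positivity constraint produces a large noncentrality. Second, a change of the power, compensated by a change of $\beta_1$, moves the best fitting values of $\alpha_2^+$ and $\alpha_2^-$ in opposite directions. With high probability, one of the two constraints is then active.

Excluding null coefficients does not make the chi-squared approximation uniform.
\begin{cor}\label{interior}
In Theorem \ref{worst}(a), there are parameters $\vartheta_n\to\vartheta_0$ with all coordinates positive such that, with the same innovation law, $\lim_n\Prob_{\vartheta_n}(Q_m>c)>1-\epsilon$ for all $m\leq M$.
\end{cor}

The processes of Theorem \ref{worst} are extreme: their coefficients are small and their kurtosis is large. In our second main result, the process is fixed and the fitted order grows. Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

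\begin{thm}\label{threshold}
Let $(\varepsilon_t)$ be an APGARCH$(1,1)$ process with positive coefficients which satisfies \textbf{A1}, \textbf{A3} and
\begin{equation}\label{cov}
\operatorname{Cov}\left(\eta_t^2,\ \alpha_{01}^+(\eta_t^+)^\delta+\alpha_{01}^-(\eta_t^-)^\delta\right)\neq0 .
\end{equation}
Let $\mathcal R_{k,m}$ be the asymptotic level when the orders $(k+1,1)$ are fitted, under \textbf{A2}. There are constants $0<c_1<c_2$, depending only on the process, such that
\begin{equation}\label{sandwich}
\Phi\left(\frac{c_1k}{\sqrt m}-z_\alpha\right)-\mathrm o(1)\ \leq\ \mathcal R_{k,m}\ \leq\ \Phi\left(\frac{c_2k}{\sqrt m}-z_\alpha\right)+\mathrm o(1)
\end{equation}
when $k\to\infty$, uniformly in $m\geq k$. Hence, when $k\to\infty$ with $m\geq k$,
$$\mathcal R_{k,m}\to\alpha\iff m/k^2\to\infty,\qquad\qquad \mathcal R_{k,m}\to1\iff m/k^2\to0 .$$
\end{thm}
The proof is given in Section \ref{proof3}.

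Since $\operatorname{Cov}(\eta_t^2,|\eta_t|^\delta)>0$, the condition \eqref{cov} holds if $\eta_t$ is symmetric, and also if $\alpha_{01}^+=\alpha_{01}^-$. In particular, if $m$ is a fixed integer multiple of the fitted order, the asymptotic level tends to one as this order grows.

\section{Numerical illustration}\label{numerical}
Large distortions also occur with usual innovation laws and usual values of $\beta_{01}$, when the ARCH effect is weak.
\begin{propo}\label{gauss}
Let $\eta_t$ be symmetric and satisfy \textbf{A1} and $\E\eta_t^8<\infty$. Fit the orders $(1,2)$, under \textbf{A2}, to the APGARCH$(1,1)$ process with $\delta=2$, $\beta_{01}=\beta\in\,]0,1[$, $\omega_0=1-\beta$ and $\alpha_{01}^\pm=a>0$. Then, for every $m$,
$$\lim_{a\to0}\mathcal R_m=1-\frac{1-\alpha}{\pi}\arctan\left(\frac1\beta\sqrt{\frac{\kappa_\eta}{\kappa_\eta-1}}\right).$$
\end{propo}
This is proved in Section \ref{proof4}. Table 1 evaluates the formula. It involves no simulation and makes no claim about a given sample size.
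\begin{center}
\begin{tabular}{l|ccc}
\hline\hline
Law of $\eta_t$ & $\beta=0.60$ & $\beta=0.85$ & $\beta=0.95$\\
\hline
Gaussian & 66.3 & 70.8 & 72.4\\
Standardized Student, 9 degrees of freedom & 67.1 & 71.8 & 73.4\\
\hline
\end{tabular}

\smallskip
{\footnotesize Table 1: Limit of the asymptotic level (in $\%$) in Proposition \ref{gauss}, for $\alpha=5\%$.}
\end{center}

\section{Adequacy of nested APGARCH models for exchange rates}\label{data}
Table 2 is an extract of Table 4 of \cite{BKS}.
\begin{center}
\begin{tabular}{lc|ccc|c}
\hline\hline
Series & $(p,q)$ & $m=4$ & $m=8$ & $m=12$ & $\hat\tau$\\
\hline
EUR/GBP & $(1,1)$ & 0.166 & 0.292 & 0.490 & 1.33\\
 & $(1,2)$ & 0.001 & 0.005 & 0.023 & 1.33\\
EUR/CAD & $(1,1)$ & 0.254 & 0.269 & 0.536 & 1.56\\
 & $(1,2)$ & 0.000 & 0.000 & 0.000 & 1.53\\
\hline
\end{tabular}

\smallskip
{\footnotesize Table 2: Reported $p$-values and estimated powers for two nested models.}
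\end{center}
Suppose that $\alpha_2^+$ and $\alpha_2^-$ are both estimated at zero. The two fits then have the same residuals, hence the same $\hat{\mathbf r}_m$. The additional scores can only increase $\hat C_m\hat J^{-1}\hat C_m'$. The larger model therefore has the larger statistic, as long as its matrix $\hat D$ is positive definite. The results above show that the difference can be arbitrarily large. We have not re-estimated these models, so this is only a possible explanation of Table 2. It does show that these small $p$-values are not, by themselves, reliable evidence against the APGARCH$(1,2)$ model.

\section{Appendix: Proofs}\label{proof}
The constants $K>0$ and $\rho\in\,]0,1[$ may change from line to line. We write $\|\cdot\|_b$ for the $L^b$ norm, $\|\cdot\|=\|\cdot\|_2$, and $P_{\mathcal E}$ for the orthogonal projection on a subspace $\mathcal E$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal F_t=\sigma(\eta_u,u\leq t)$.

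\subsection{Technical results on the scores}
Put $h_t(\vartheta)=\zeta_t^\tau(\vartheta)$, $h_t=\zeta_t^\delta$, $e_t^\pm=(\varepsilon_t^\pm)^\delta$ and $\alpha^\pm=\alpha_{01}^\pm$. We have
\begin{equation}\label{archinf}
h_t(\vartheta)=\frac{\omega}{\mathcal B_\vartheta(1)}+\sum_{j\geq1}\sum_\pm\psi_j^\pm(\vartheta)(\varepsilon_{t-j}^\pm)^\tau,\qquad \sum_{j\geq1}\psi_j^\pm(\vartheta)z^j=\frac{\mathcal A_\vartheta^\pm(z)}{\mathcal B_\vartheta(z)} .
\end{equation}
The $\psi_j^\pm$ and their first two derivatives are bounded by $K\rho^j$ on $\Delta$.

Multiplying a score by a positive constant changes neither $\mathcal G$ nor $\mathcal K$. We therefore take the score of a coordinate $\vartheta_i\neq\tau$ to be $h_t^{-1}\partial h_t(\vartheta_0)/\partial\vartheta_i$, and the score of $\tau$ to be
\begin{equation}\label{gtau}
g_\tau=\frac1{h_t}\sum_{j\geq1}\sum_\pm\psi_j^\pm(\vartheta_0)\,e_{t-j}^\pm\log e_{t-j}^\pm-\log h_t ,
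\end{equation}
where $0\log0=0$. By \textbf{A3}, the scores are in $L^2$. Define
$$f^\pm=\frac{e_{t-1}^\pm}{h_t},\qquad \ell=\frac1{h_t}\sum_\pm\alpha^\pm e_{t-1}^\pm\log e_{t-1}^\pm-\log h_t,\qquad V=h_t-\sum_\pm\alpha^\pm e_{t-1}^\pm .$$
The variable $V\geq\omega_0$ is $\mathcal F_{t-2}$-measurable. Since $\psi_1^\pm(\vartheta)=\alpha_1^\pm$, every linear combination $g$ of the scores can be written as
\begin{equation}\label{decomp}
g=\mu_+f^++\mu_-f^-+\mu_\tau\ell+R/h_t .
\end{equation}
Here $R$ is $\mathcal F_{t-2}$-measurable, and $\mu_\pm,\mu_\tau$ are the coefficients in $g$ of the scores of $\alpha_1^\pm$ and $\tau$.

The next two lemmas give a quantitative form to the conditioning argument of \cite{CF} and \cite{BKS}. Their constants depend on the process, but not on $m$ or on the fitted orders. We assume \textbf{A1}--\textbf{A4} in this subsection.

\begin{lem}\label{lem.five}
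There is an $\mathcal F_{t-2}$-measurable variable $\Theta\in\,]0,1]$ such that, for every $\mathcal F_{t-2}$-measurable vector $b\in\mathbb R^5$,
$$\left\|b_1\eta_{t-1}^2+b_2f^++b_3f^-+b_4\ell+b_5/h_t\right\|^2\geq\E\left[\Theta|b|^2\right].$$
\end{lem}
\textbf{Proof.} Fix $h_{t-1}$ and $V$. The five variables become functions of $x=\eta_{t-1}$. The last four are bounded: for $x>0$ and $e=h_{t-1}x^\delta$, we have $h_t=\alpha^+e+V$ and
$$\ell=-\log(h_t/e)-V\log(e)/h_t\longrightarrow-\log\alpha^+\quad\text{as }x\to\infty,$$
and similarly for $x<0$.

Suppose that a combination with constant coefficients vanishes almost surely. By \textbf{A1} it vanishes near $0$, and by analyticity it vanishes on $]0,+\infty[$. Letting $x\to\infty$ gives $b_1=0$. After multiplication by $h_t$, we obtain $b_2e+b_4h_t\ell+b_5=0$ for all $e>0$. The second derivative of $h_t\ell$ with respect to $e$ is $\alpha^+V/(eh_t)>0$. Hence $b_4=0$, and then $b_2=b_5=0$. Taking $x<0$ gives $b_3=0$.

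The conditional Gram matrix of the five variables is thus positive definite. We take for $\Theta$ the minimum of $1$ and its smallest eigenvalue.\zak

We shall use twice the following remark. Let $\mathcal Z$ be a subspace of $L^2$ such that the family $\{Z^2:Z\in\mathcal Z,\|Z\|=1\}$ is uniformly integrable. Then, for any positive variable $\Xi$,
\begin{equation}\label{ui}
\inf\left\{\E[\Xi Z^2]:Z\in\mathcal Z,\ \|Z\|=1\right\}>0 .
\end{equation}
Indeed, for $\epsilon$ small enough, $\E[Z^2\mathbf 1_{\{\Xi<\epsilon\}}]\leq1/2$ for all these $Z$.

\begin{lem}\label{lem.gap}
There is $c_0>0$ such that $\dist^2(U,\mathcal G)\geq c_0\|U\|^2$ for all $m$ and all $U\in\mathcal S_m$.
\end{lem}
\textbf{Proof.} Write $U=\sum_i\lambda_iu_i=\lambda_1\eta_{t-1}^2/\sigma+U_0$, where $U_0=-\lambda_1/\sigma+\sum_{i\geq2}\lambda_iu_i$. Since $1=\alpha^+f^++\alpha^-f^-+V/h_t$, Lemma \ref{lem.five} and \eqref{decomp} give, for $g\in\mathcal G$,
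$$\|U-g\|^2\geq\frac{\lambda_1^2}{\sigma^2}\E\Theta+\E\left[\Theta(\alpha^+U_0-\mu_+)^2\right].$$
Split each $u_i$ into a centered bounded part and a centered part of norm at most $\epsilon$. A unit vector in the span of $1,u_2,u_3,\dots$ is then the sum of a variable bounded in $L^4$ and a variable of norm at most $\epsilon$. So \eqref{ui} applies to this span. It remains to note that $\|\alpha^+U_0-\mu_+\|^2\geq(\alpha^+)^2\sum_{i\geq2}\lambda_i^2$.\zak

\begin{lem}\label{lem.J}
The matrix $J$ is invertible, and $\hat\vartheta_n\to\vartheta_0$ almost surely.
\end{lem}
\textbf{Proof.} We use two facts. First, a series $c+\sum_{j,\pm}c_j^\pm e_{t-j}^\pm$ with summable coefficients vanishes only if all its coefficients vanish. To see this, take the first $j$ with a nonzero coefficient, condition on $\mathcal F_{t-j-1}$ and use \textbf{A1}.

Second, let $P^\pm$ and $P$ be polynomials of degrees at most $q$ and $p$ such that $P^\pm\mathcal B_{\vartheta_0}=\mathcal A_{\vartheta_0}^\pm P$. By \textbf{A4}, $\mathcal B_{\vartheta_0}$ divides $P$, and the condition on the last coefficients forces the quotient to be constant. So $(P^+,P^-,P)$ is proportional to $(\mathcal A_{\vartheta_0}^+,\mathcal A_{\vartheta_0}^-,\mathcal B_{\vartheta_0})$.

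Suppose that $\lambda'G_t=0$. Lemma \ref{lem.five} shows that the last coordinate of $\lambda$ is null. By the first fact, the derivatives of $\mathcal A_\vartheta^\pm/\mathcal B_\vartheta$ and $\omega/\mathcal B_\vartheta(1)$ in the direction $\lambda$ vanish. Apply the second fact to the derivatives of $\mathcal A_\vartheta^\pm$ and $\mathcal B_\vartheta$. The last one vanishes at $z=0$, so all three are null, and $\lambda=0$.

The proof of consistency in \cite{HZ} is Wald's compactness argument. It applies at any point of $\Delta$, provided that $\zeta_t(\vartheta)=\zeta_t$ a.s. implies $\vartheta=\vartheta_0$. Given $\mathcal F_{t-2}$, let $\eta_{t-1}$ move from $0$ to a small $x>0$. The increment of $\zeta_t$ is of exact order $x^\delta$. That of $\zeta_t(\vartheta)$ is null or of exact order $x^\tau$. Hence $\tau=\delta$, and the two facts give $\vartheta=\vartheta_0$.\zak

\subsection{Proof of Theorem \ref{limit}}\label{proof1}
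We follow the scheme of \cite{A} and \cite{FZ}, in three steps.

\textbf{$(i)$ Domination near $\vartheta_0$.}

Choose $\delta'\in\,]\delta,r/2[$ and a compact convex neighborhood $\mathcal V\subseteq\Delta$ of $\vartheta_0$, relative to $\Delta^\ast$, on which $\tau<\delta'$. Put $M_t=1+\sum_{j\geq1}\rho^j|\varepsilon_{t-j}|^{\delta'}$. This variable has a moment of order $r/\delta'>2$. By \eqref{archinf} and $h_t(\vartheta)\geq\omega$, the first and second derivatives of $\log\zeta_t^2(\vartheta)$ are bounded on $\mathcal V$ by $KM_t$ and $KM_t^2$.

We claim that $R_t=\sup_{\mathcal V}\zeta_t^2/\zeta_t^2(\vartheta)$ has a moment of any prescribed order when $\mathcal V$ is small enough. The coefficient $\psi_j^\pm$ is a polynomial in $\vartheta$ of degree at most $j$, with nonnegative coefficients. Given $\iota\in\,]0,1[$, we can thus assume that $\psi_j^\pm(\vartheta)\geq(1-\iota)^j\psi_j^\pm(\vartheta_0)$ and $|\tau-\delta|\leq\iota$ on $\mathcal V$. Treat separately the terms with $|\varepsilon_{t-j}|\leq1$, and use $x/(1+x)\leq x^s$ for the others, where $s\in\,]0,1[$. This gives
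$$\sup_{\mathcal V}\frac{h_t}{h_t(\vartheta)}\leq K+K\sum_{j\geq1}\left(\frac{\rho^s}{1-\iota}\right)^j|\varepsilon_{t-j}|^{\iota+s\delta'} .$$
Take $s$ small, and then $\iota$ small. The claim follows, because $\zeta_t^2/\zeta_t^2(\vartheta)=\{h_t/h_t(\vartheta)\}^{2/\tau}h_t^{2/\delta-2/\tau}$.

Let $s_t(\vartheta)=\varepsilon_t^2/\zeta_t^2(\vartheta)-1$, and let $l_t$ be the stationary version of $\tilde l_t$. On $\mathcal V$, the function $s_t(\vartheta)$ and its gradient are bounded by $K(1+\eta_t^2R_t)M_t\in L^2$. The Hessian of $l_t$ is bounded by $K(1+\eta_t^2R_t)M_t^2\in L^1$. The uniform ergodic theorem therefore applies to this Hessian, to the gradient of $s_t(\vartheta)s_{t-i}(\vartheta)$, and to the averages which define $\hat\kappa_\eta$, $\hat J$ and $\hat C_m$.

The initial values change $h_t(\vartheta)$ and its derivatives by $\mathrm O(\rho^t)$, almost surely and uniformly. Moreover $\sum_t\rho^t|Z_t|<\infty$ a.s. for any stationary $(Z_t)$ with a moment of positive order. So the initial values change each of the sums considered here by $\mathrm O(1)$. With Lemma \ref{lem.J}, we obtain
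\begin{equation}\label{Dlim}
\hat D\longrightarrow\sigma^4\bar D\quad\text{a.s.},\qquad \bar D_{ij}=\langle u_i,u_j-P_{\mathcal G}u_j\rangle .
\end{equation}
The matrix $\bar D$ is invertible by Lemma \ref{lem.gap}.

\textbf{$(ii)$ Limit of the autocovariances.}

Let $B_n=n^{-1/2}\sum_{t\leq n}s_tG_t$. By step $(i)$ and Taylor's formula,
$$\sum_{t=1}^n\left\{\tilde l_t(\vartheta_0+\lambda/\sqrt n)-\tilde l_t(\vartheta_0)\right\}=\tfrac12\lambda'J\lambda-\lambda'B_n+\mathrm o_{\Prob}(1+|\lambda|^2).$$
The remainder is uniform when $\vartheta_0+\lambda/\sqrt n$ stays in shrinking relative neighborhoods of $\vartheta_0$. Put $\hat\lambda=\sqrt n(\hat\vartheta_n-\vartheta_0)$. Comparison with $\lambda=0$ gives $\hat\lambda=\mathrm O_{\Prob}(1)$. By strong convexity, $\hat\lambda$ then differs by $\mathrm o_{\Prob}(1)$ from the minimizer of the quadratic part under the constraint $\lambda'G_t\in\mathcal K$. A second expansion gives
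$$\sqrt n\,\hat r_i=\frac1{\sqrt n}\sum_{t=1}^ns_ts_{t-i}-\E[s_{t-i}G_t']\,\hat\lambda+\mathrm o_{\Prob}(1).$$
Let $W^\circ$ be a standard Gaussian vector of $\mathcal G+\mathcal S_m$, and let $W=P_{\mathcal G}W^\circ$. We apply the central limit theorem for stationary ergodic square integrable martingale differences \citep{Bi}. The vector $B_n$ and the sums $n^{-1/2}\sum_ts_ts_{t-i}$ converge jointly to $\sigma\langle W^\circ,G_t\rangle$ and $\sigma^2\langle W^\circ,u_i\rangle$. Hence, jointly in $i\leq m$,
$$\sqrt n\,\hat r_i\overset{\mathcal L}{\longrightarrow}\sigma^2\langle u_i,W^\circ-\Pi_{\mathcal K}W\rangle=\sigma^2\langle u_i,W^\circ-W\rangle+\sigma^2\langle u_i,Y\rangle .$$

\textbf{$(iii)$ Limit of the statistic.}

The vector $(\langle u_i,W^\circ-W\rangle)_{i\leq m}$ has the law $\mathcal N(0,\bar D)$ and is independent of $Y$. Let $\mathbf y=(\langle u_i,Y\rangle)_{i\leq m}$. By \eqref{Dlim}, the limit of $Q_m$ is, given $Y$, noncentral chi-squared with noncentrality
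$$\mathbf y'\bar D^{-1}\mathbf y=\sup_{\lambda\neq0}\frac{(\lambda'\mathbf y)^2}{\lambda'\bar D\lambda}=\Lambda_m .$$
This law is continuous and increases stochastically with the noncentrality. Since $\Lambda_m=0$ when $W\in\mathcal K$, we obtain \eqref{bounds}. For a known power, the proof is the same with $\tau$ held at $\delta$.\zak

We shall need $Y$ in coordinates. Let $g_1,\dots,g_k$ be the scores of the null coefficients, and let $\mathcal G_0$ be the span of the other scores. Put $\bar g_j=g_j-P_{\mathcal G_0}g_j$. Let $\Gamma$ be the Gram matrix of the $\bar g_j$, let $\Sigma=\Gamma^{-1}$, and let $g_j^\ast=\sum_i\Sigma_{ji}\bar g_i$ be the dual basis. The vector $z=(\langle W,g_j^\ast\rangle)_{j\leq k}$ has the law $\mathcal N(0,\Sigma)$.

Let $x$ minimize $(x-z)'\Gamma(x-z)$ over $x\geq0$, and put $y=\Gamma(x-z)$. The pair $(x,y)$ is characterized by the Kuhn--Tucker conditions
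\begin{equation}\label{kkt}
x=z+\Sigma y,\qquad x\geq0,\qquad y\geq0,\qquad x_jy_j=0\ \text{ for all }j .
\end{equation}
Equivalently, $y$ minimizes $\frac12y'\Sigma y+z'y$ over $y\geq0$. With this notation,
\begin{equation}\label{Ycoord}
Y=-\sum_{j=1}^ky_jg_j^\ast,\qquad \|Y\|^2\leq z'\Gamma z\sim\chi^2_k,\qquad w=\Prob(z\geq0).
\end{equation}
When $k=2$ and $\varrho$ is the correlation coefficient of $\Sigma$, we have
\begin{equation}\label{orthant}
w=\frac14+\frac{\arcsin\varrho}{2\pi}.
\end{equation}

\subsection{Proof of Theorem \ref{worst} and of Corollary \ref{interior}}\label{proof2}
The proof has four steps.

\textbf{$(i)$ A criterion for reaching the upper bound.}

Let $d=\dist(u_1,\mathcal G)$, and let $b_j=\langle u_1,g_j^\ast\rangle$ be the coefficient of $g_j$ in $P_{\mathcal G}u_1$. Consider a sequence of processes satisfying our assumptions, with the same $k\geq1$. Suppose that, after multiplication of the $g_j$ by positive constants,
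\begin{equation}\label{crit}
d\to0,\qquad \Sigma\to\Sigma_\infty\ \text{invertible},\qquad b\to b_\infty\ \text{with negative entries}.
\end{equation}
Let $w_\infty$ be the probability of the positive orthant under $\mathcal N(0,\Sigma_\infty)$. We claim that, for all $m$ and $c$,
\begin{equation}\label{reach}
\mathcal R_m(c)\longrightarrow1-w_\infty\,\Prob(\chi_m^2\leq c).
\end{equation}
To prove it, write $z=\Sigma^{1/2}N$ with a single standard Gaussian vector $N$. Then $z\to z_\infty$ and $y\to y_\infty$. If all the entries of $z_\infty$ are positive, $\Lambda_m$ is eventually null. If one entry is negative, then $y_\infty\neq0$, and so $b_\infty'y_\infty<0$. In that case the choice $U=u_1$ in \eqref{Lambda} gives $\Lambda_m\geq(b'y)^2/d^2\to\infty$. One of the two cases occurs almost surely, which proves \eqref{reach}.

\textbf{$(ii)$ Innovations with three values.}

Consider an APGARCH$(1,1)$ process with coefficients $\alpha^\pm,\beta>0$ and $\omega_0=1-\beta$. Put
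\begin{equation}\label{phi}
\phi^\pm=\frac1{h_t}\sum_{j\geq0}\beta^je_{t-1-j}^\pm,\qquad \phi_\beta=\frac1{h_t}\sum_{j\geq0}j\beta^j\sum_\pm\alpha^\pm e_{t-1-j}^\pm .
\end{equation}
We have $1=1/h_t+\alpha^+\phi^++\alpha^-\phi^-$. The scores of $\omega,\alpha_1^\pm,\beta_1,\tau$ therefore span the same space as $1,\phi^\pm,\phi_\beta,g_\tau$. The score of $\alpha_2^\pm$ is $(\phi^\pm-f^\pm)/\beta$. Since the constants belong to $\mathcal G_0$, we can compute $(d,\Sigma,b)$ from covariances.

Fix $\beta,\gamma\in\,]0,1[$, $A\in\,]0,1-\beta[$ and $\nu\in\,]0,1/2[$. Let $\eta_t$ take each of the values $\pm(2\nu)^{-1/2}$ with probability $\nu$, and the value $0$ otherwise. This law does not satisfy \textbf{A1}; it will be smoothed in step $(iv)$. Put
$$A_-=A,\qquad A_+=\gamma A,\qquad \theta=(2\nu)^{\delta/2},\qquad \alpha^\pm=\theta A_\pm .$$
Let $I_j^\pm$ be the indicator of $\{\pm\eta_{t-1-j}>0\}$. Then $\theta e_{t-1-j}^\pm=I_j^\pm h_{t-1-j}$, and
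$$h_t=1-\beta+(\beta+A_+I_0^++A_-I_0^-)h_{t-1},\qquad 1\leq h_t\leq\frac{1-\beta}{1-\beta-A}.$$
Consider the seven variables
$$F_1=\theta\phi^-,\quad F_2=\theta\phi^+,\quad F_3=\phi_\beta/A,\quad F_5=\theta f^-,\quad F_6=\theta f^+,\quad F_7=I_0^++I_0^-,$$
$$F_4=\frac2{A^2}\left\{\log h_t-1+\frac1{h_t}-\frac1{h_t}\sum_{j\geq0}\sum_\pm\beta^jA_\pm I_j^\pm h_{t-1-j}\log h_{t-1-j}\right\}.$$
By \eqref{gtau}, $-A^2F_4/2=g_\tau+(1+\log\theta)(\alpha^+\phi^++\alpha^-\phi^-)$. Thus $1,F_1,\dots,F_4$ span the same space as the scores of $\omega,\alpha_1^\pm,\beta_1,\tau$. The scores of $\alpha_2^-$ and $\alpha_2^+$ are positive multiples of $F_1-F_5$ and $F_2-F_6$. The variable $u_1$ is the standardized version of $F_7$.

Each $F_i$ is a function of the sequence of signs of $(\eta_{t-1-j})_{j\geq0}$. This function does not depend on $\nu$, and it is continuous for the product topology. It is bounded by $K\rho^j$ when the first nonzero sign is at place $j$. Let $E_j^\pm$ be the event that this first nonzero sign is at place $j$ and equals $\pm$. Its probability is $\nu(1-2\nu)^j$. Given $E_j^\pm$, each later sign tends to $0$ in probability when $\nu\to0$. Hence $\E F_i=\mathrm O(\nu)$ and, by dominated convergence,
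$$\frac1\nu\operatorname{Cov}(F_i,F_l)\underset{\nu\to0}{\longrightarrow}\sum_{j\geq0}\sum_\pm F_i(j,\pm)F_l(j,\pm).$$
Here $F_i(j,\pm)$ is the value of $F_i$ when the only nonzero sign is $\pm$, at place $j$. For this sequence of signs, $h_{t-1-j}=1$ and $h_t=1+A_\pm\beta^j$.

We view $(F_i(\cdot,-),F_i(\cdot,+))$ as a pair of square summable sequences, and we let $A\to0$. Write $\mathbf p_\lambda=(1,\lambda,\lambda^2,\dots)$ and $\dot{\mathbf p}_\lambda=\partial\mathbf p_\lambda/\partial\lambda$. Since $\log(1+x)-x/(1+x)=x^2/2+\mathrm O(x^3)$, the seven pairs converge in norm to
\begin{equation}\label{seven}
\begin{gathered}
\mathbf F_1=(\mathbf p_\beta,0),\qquad \mathbf F_2=(0,\mathbf p_\beta),\qquad \mathbf F_3=\beta(\dot{\mathbf p}_\beta,\gamma\dot{\mathbf p}_\beta),\qquad \mathbf F_4=(\mathbf p_{\beta^2},\gamma^2\mathbf p_{\beta^2}),\\
\mathbf F_5=(\mathbf p_0,0),\qquad \mathbf F_6=(0,\mathbf p_0),\qquad \mathbf F_7=\mathbf F_5+\mathbf F_6 .
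\end{gathered}
\end{equation}
The sequences $\mathbf p_0,\mathbf p_{\beta^2},\mathbf p_\beta,\dot{\mathbf p}_\beta$ are linearly independent, and so are $\mathbf F_1,\dots,\mathbf F_6$.

Consequently, if $A\to0$ and $\nu\to0$ fast enough, $J$ is eventually invertible and \eqref{crit} holds. The rescaled scores of $\alpha_2^-$ and $\alpha_2^+$ are $(F_1-F_5)/\sqrt\nu$ and $(F_2-F_6)/\sqrt\nu$, and $b_\infty=-(1,1)'/\sqrt2$. The matrix $\Sigma_\infty^{-1}$ is the Gram matrix of the residuals of $\mathbf F_5,\mathbf F_6$ on $\mathbf F_1,\dots,\mathbf F_4$.

\textbf{$(iii)$ The correlation of $\Sigma_\infty$.}

We have $\langle\mathbf p_\lambda,\mathbf p_\mu\rangle=1/(1-\lambda\mu)$. The classical identity for the Blaschke factor $\varphi(\lambda)=(\lambda-\beta)/(1-\beta\lambda)$ reads
\begin{equation}\label{blaschke}
\langle\mathbf p_\lambda,\mathbf p_\mu\rangle-\frac{\langle\mathbf p_\lambda,\mathbf p_\beta\rangle\langle\mathbf p_\beta,\mathbf p_\mu\rangle}{\langle\mathbf p_\beta,\mathbf p_\beta\rangle}=\varphi(\lambda)\varphi(\mu)\langle\mathbf p_\lambda,\mathbf p_\mu\rangle .
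\end{equation}
It can be differentiated in $\lambda$ and $\mu$. The residuals of $\mathbf p_0,\dot{\mathbf p}_\beta,\mathbf p_{\beta^2}$ on $\mathbf p_\beta$ thus have the same Gram matrix as $-\beta\mathbf p_0$, $\varphi'(\beta)\mathbf p_\beta$, $\varphi(\beta^2)\mathbf p_{\beta^2}$. It follows that $(\beta^2\Sigma_\infty)^{-1}$ is the Gram matrix of the residuals of $(\mathbf p_0,0)$ and $(0,\mathbf p_0)$ on the two vectors
$$(\mathbf p_\beta,\gamma\mathbf p_\beta)\qquad\text{and}\qquad(\mathbf p_{\beta^2},\gamma^2\mathbf p_{\beta^2}).$$
The coordinates of index $j=0$ of these two vectors form the columns of a matrix $\mathbf V$, and their other coordinates have a Gram matrix $H$, where
$$\mathbf V=\begin{pmatrix}1&1\\ \gamma&\gamma^2\end{pmatrix},\qquad H_{il}=\frac{(1+\gamma^{i+l})\beta^{i+l}}{1-\beta^{i+l}},\quad i,l\in\{1,2\}.$$
Therefore
\begin{equation}\label{Sigma}
\beta^2\Sigma_\infty=\left\{I_2-\mathbf V(\mathbf V'\mathbf V+H)^{-1}\mathbf V'\right\}^{-1}=I_2+\mathbf VH^{-1}\mathbf V' .
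\end{equation}
Now take $\gamma=\beta^{3/2}$ and let $\beta\to0$. Then
$$H_{11}=\beta^2\{1+\beta^2+\mathrm O(\beta^3)\},\qquad H_{12}=\beta^3\{1+\mathrm O(\beta^3)\},\qquad H_{22}=\beta^4\{1+\mathrm O(\beta^4)\},$$
so that $\det H\sim\beta^8$. The entries $(1,1)$, $(1,2)$ and $(2,2)$ of $(\det H)\mathbf VH^{-1}\mathbf V'$ are
\begin{align*}
H_{22}-2H_{12}+H_{11}&\sim\beta^2,\\
\gamma\{H_{22}-(1+\gamma)H_{12}+\gamma H_{11}\}&\sim-\beta^{9/2},\\
\gamma^2\{H_{22}-2\gamma H_{12}+\gamma^2H_{11}\}&\sim\beta^7 .
\end{align*}
The corresponding entries of \eqref{Sigma} are equivalent to $\beta^{-6}$, $-\beta^{-7/2}$ and $\beta^{-1}$. The correlation tends to $-1$, and $w_\infty\to0$ by \eqref{orthant}.

When the power is known, $\mathbf F_4$ is absent and \eqref{Sigma} becomes $I_2+(1,\gamma)'(1,\gamma)/H_{11}$. The correlation is then positive, so $w_\infty>1/4$.

\textbf{$(iv)$ Smoothing and conclusion.}

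Fix a process of step $(ii)$ for which $J$ is invertible. Replace $\eta_t$ by $\sqrt{1-\iota^2}\,\eta_t+\iota N_t$, where $(N_t)$ is an independent standard Gaussian sequence. Take also any $\alpha_{02}^\pm\in[0,\iota]$. The recursion becomes
$$h_t=\omega_0+a_1(\eta_{t-1})h_{t-1}+a_2(\eta_{t-2})h_{t-2},$$
with $a_1(x)=\beta+\sum_\pm\alpha^\pm(x^\pm)^\delta$ and $a_2(x)=\sum_\pm\alpha_{02}^\pm(x^\pm)^\delta$. When $\iota\to0$, the variables $a_i(\eta_t)$ converge in $L^4$, and $\|a_1(\eta_t)\|_4+\|a_2(\eta_t)\|_4$ has a limit at most $\beta+A<1$. The stationary solution is
$$h_t=\omega_0\sum_{l\geq0}\ \sum_{i_1,\dots,i_l\in\{1,2\}}a_{i_1}(\eta_{t-i_1})a_{i_2}(\eta_{t-i_1-i_2})\cdots a_{i_l}(\eta_{t-i_1-\dots-i_l}).$$
The factors of each product are independent. The series therefore converges in $L^4$, uniformly for small $\iota$. For small $\iota>0$, the process satisfies \textbf{A1}, and \textbf{A3} with $r=4\delta$. It satisfies \textbf{A4} because $\beta>0$ and $\mathcal A_{\vartheta_0}^\pm$ have no positive root.

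When $\iota\to0$, the variables $h_t$ and $e_t^\pm$ converge in $L^4$ to those of step $(ii)$. Hence $e_t^\pm\log e_t^\pm$ converges in $L^3$, and $1/h_t$ converges in probability while staying bounded. All the scores converge in $L^2$, and so does $u_1$. The triple $(d,\Sigma,b)$ is a continuous function of their Gram matrix wherever $J$ is invertible, so it converges as well.

Take first $\alpha_{02}^\pm=0$. Choose $\beta$ so small that $w_\infty<\epsilon$, with $\gamma=\beta^{3/2}$. A diagonal choice of $(A,\nu,\iota)$ gives a sequence of admissible processes satisfying \eqref{crit}. By \eqref{reach}, we eventually have $\mathcal R_m(c)>1-\epsilon$ for all $m\leq M$. For the test with known power we eventually have $w>1/4$, and \eqref{bounds} gives a level below $(3+\alpha)/4$. This proves (a), and the case $k=2$ of (b).

Take next $\alpha_{02}^-=\iota$ and $\alpha_{02}^+=0$, so that $k=1$. The score of $\alpha_2^-$ now belongs to $\mathcal G_0$. The limits \eqref{seven} are unchanged, so \eqref{crit} holds with $b_\infty=-1/\sqrt2$. Since $w_\infty=1/2$, we obtain $\mathcal R_m\to(1+\alpha)/2$. The matching upper bound and the case $k=0$ follow from \eqref{bounds}. This proves the theorem.

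For Corollary \ref{interior}, start from the process of (a), fix $n$, and let $\alpha_{02}^\pm$ decrease to $0$ through positive values. As above, $(h_1,\varepsilon_0)$ converges in probability. The density of $(\varepsilon_1,\dots,\varepsilon_n)$ given $\mathcal F_0$ is continuous in the parameter and in $(h_1,\varepsilon_0)$. By Scheff\'e's lemma, the law of the sample converges in total variation. It suffices to choose $\vartheta_n$ so that this distance and $|\vartheta_n-\vartheta_0|$ are at most $1/n$.\zak

\subsection{Proof of Theorem \ref{threshold}}\label{proof3}
We show that $\Lambda_m$ is of exact order $k$. In this subsection, no constant depends on $k$ or $m$. We begin with a lower bound for the multipliers $y$ in \eqref{kkt}. The use of Stein's identity for projections on cones is borrowed from \cite{MW}.

\begin{lem}\label{lem.cone}
Let $K_0\geq1$. Assume that the eigenvalues of $\Sigma$ lie in $[1/K_0,K_0]$. Let $T$ be a matrix with $k$ columns such that $\|T\|^2\leq K_0$ and $\|T\|_F^2\geq k/K_0$. Then $\E|Ty|^2\geq c_3k$, where $c_3>0$ depends only on $K_0$.
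\end{lem}
\textbf{Proof.} We first bound from below the probability that a constraint is active. Let $y^{(j)}$ minimize $\frac12y'\Sigma y+z'y$ under the constraints $y\geq0$ and $y_j=0$. This vector depends only on $z_{-j}=(z_i)_{i\neq j}$. Put $\chi_j=z_j+(\Sigma y^{(j)})_j$. If $\chi_j\geq0$, then $y^{(j)}$ solves \eqref{kkt}, so that $y_j=0$ and $x_j=\chi_j$. If $\chi_j<0$, then $y\neq y^{(j)}$, so that $y_j>0$ and $x_j=0$.

Given $z_{-j}$, the variable $\chi_j$ is Gaussian. Its variance is $1/\Gamma_{jj}\geq1/K_0$, and its mean is at most $\E[x_j\mid z_{-j}]$. The function $s\mapsto\Phi(-s)$ is decreasing and convex on $[0,+\infty[$. Jensen's inequality thus gives
$$\Prob(y_j>0)\geq\Phi\left(-\sqrt{K_0}\,\E x_j\right).$$
Since $x$ is the projection of $z$ on a cone for the metric $\Gamma$, we have $x'\Gamma x\leq z'\Gamma z$. Hence $\sum_j(\E x_j)^2\leq\E|x|^2\leq K_0k$. At most $k/(2K_0^2)$ indices satisfy $(\E x_j)^2>2K_0^3$. The corresponding columns $T_j$ of $T$ contribute at most $k/(2K_0)$ to $\|T\|_F^2$. Therefore
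\begin{equation}\label{active}
\sum_{j=1}^k\Prob(y_j>0)\,|T_j|^2\geq c_4k,\qquad c_4=\frac{\Phi(-\sqrt2K_0^2)}{2K_0}.
\end{equation}

Let $I=\{j:y_j>0\}$. Let $\Omega_I$ be the inverse of the block $\Sigma_{II}$, completed with zeros to a $k\times k$ matrix, and let $\Omega=\E\Omega_I$. By \eqref{kkt}, $y=-\Omega_Iz$. The map $z\mapsto y$ is Lipschitz, and it coincides with a linear map on each set where $I$ is constant. Its Jacobian matrix is therefore $-\Omega_I$ almost everywhere. Gaussian integration by parts gives $\E[yz']=-\Omega\Sigma$, that is, $\E[(y+\Omega z)z']=0$. Consequently
$$\E|Ty|^2\geq\E|T\Omega z|^2\geq\frac{\|T\Omega\|_F^2}{K_0}\geq\frac{\{\tr(T\Omega T')\}^2}{K_0\|T\|_F^2}.$$
The eigenvalues of $\Sigma_{II}$ are at most $K_0$. So $\Omega\geq K_0^{-1}\operatorname{diag}(\Prob(y_j>0))$, and \eqref{active} gives $\tr(T\Omega T')\geq c_4k/K_0$. Since $\|T\|_F^2\leq K_0k$, the lemma holds with $c_3=c_4^2/K_0^4$.\zak

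The first two steps below check the hypotheses of this lemma.

\textbf{$(i)$ The eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$.}

Put $\beta=\beta_{01}$, $a_t=\beta+\sum_\pm\alpha^\pm(\eta_t^\pm)^\delta$ and $\bar a=\E a_t$. We have $h_{t+1}=\omega_0+a_th_t$ and $\E h_t<\infty$, so $\bar a<1$. The variables
$$v_t=(a_t-\bar a)h_t=h_{t+1}-\omega_0-\bar ah_t$$
are nonzero martingale differences, with a moment of order $r/\delta>2$. Let $L$ be the lag operator and put
$$\xi_t=(1-\beta L)^{-1}(1-\bar aL)^{-1}v_t .$$
The score of $\beta_j$ is $h_t^{-1}(1-\beta L)^{-1}h_{t-j}$. It differs from $\xi_{t-1-j}/h_t$ by a multiple of the score of $\omega$. The spectral density of $(\xi_t)$ is bounded away from $0$ and $\infty$. Hence, for all $\lambda=(\lambda_0,\dots,\lambda_{k+1})'$,
\begin{equation}\label{riesz}
K^{-1}|\lambda|\leq\|X_\lambda\|\leq K|\lambda|,\qquad\text{where }X_\lambda=\lambda_0+\sum_{j=1}^{k+1}\lambda_j\xi_{t-1-j}.
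\end{equation}
Since $h_t\geq\omega_0$, this gives the upper bound for $\Gamma$.

For the lower bound, use the notation \eqref{phi} and write an element of $\mathcal G$ as
$$g=\mu_+\phi^++\mu_-\phi^-+\mu_\tau g_\tau+X_\lambda/h_t .$$
The coefficients in $g$ of the scores of the null coefficients are $\lambda_2,\dots,\lambda_{k+1}$. By \eqref{decomp} and Lemma \ref{lem.five}, $\mu_+^2+\mu_-^2+\mu_\tau^2\leq\|g\|^2/\E\Theta$. The variables $\phi^\pm$ and $g_\tau$ do not depend on $k$, so $\|X_\lambda/h_t\|\leq K\|g\|$.

Now $X_\lambda$ is a constant plus a linear combination of the martingale differences $v_s$. The inequalities of Burkholder and Minkowski give $\|X_\lambda\|_{r/\delta}\leq K\|X_\lambda\|$. Thus \eqref{ui} applies, with $\Xi=h_t^{-2}$, to the space of all the $X_\lambda$ for all $k$. It yields $\|X_\lambda\|\leq K\|X_\lambda/h_t\|$. With \eqref{riesz}, we obtain $|\lambda|\leq K\|g\|$. This is the lower bound for $\Gamma$.

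\textbf{$(ii)$ The autocovariances detect a fixed proportion of the constraints.}

Let $T$ be the $m\times k$ matrix with entries $\langle u_i,g_j^\ast\rangle$. By \eqref{Ycoord}, $|Ty|=\|P_{\mathcal S_m}Y\|$. Bessel's inequality gives $\|T\|^2\leq\|\Sigma\|$. Since $\dim\mathcal G_0=5$, we also have
\begin{equation}\label{frob}
\|\Gamma\|\,\|T\|_F^2\geq\tr(T\Gamma T')=\sum_{i=1}^m\left(\|P_{\mathcal G}u_i\|^2-\|P_{\mathcal G_0}u_i\|^2\right)\geq\sum_{i=1}^m\|P_{\mathcal G}u_i\|^2-5 .
\end{equation}
For $2\leq i\leq k$, the variable $\xi_{t-i}/h_t$ belongs to $\mathcal G$, and its norm is at most $\|\xi_0\|/\omega_0$. The shift of an independent and identically distributed sequence is mixing. As $s_0\xi_0$ is integrable and $1/h_t$ is bounded, it follows that
$$\sigma\langle u_i,\xi_{t-i}/h_t\rangle=\E[s_0\xi_0/h_i]\underset{i\to\infty}{\longrightarrow}\E[s_0\xi_0]\,\E[1/h_0]=\operatorname{Cov}(\eta_0^2,a_0)\,\E[h_0]\,\E[1/h_0].$$
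This limit is nonzero by \eqref{cov}. Hence there is a fixed $i_0$ such that $\|P_{\mathcal G}u_i\|\geq1/K$ for $i_0\leq i\leq k$. By \eqref{frob}, $\|T\|_F^2\geq k/K$ for all large $k$ and all $m\geq k$.

\textbf{$(iii)$ Conclusion.}

By \eqref{Lambda} and Lemma \ref{lem.gap},
$$\|P_{\mathcal S_m}Y\|^2\leq\Lambda_m\leq\|Y\|^2/c_0 .$$
For large $k$ and $m\geq k$, Lemma \ref{lem.cone} gives $\E\|P_{\mathcal S_m}Y\|^2\geq c_3k$. The vector $Y$ is the projection of $W$ on the polar cone of $\mathcal K$. So $\|P_{\mathcal S_m}Y\|$ is a $1$-Lipschitz function of $W$, and its variance is at most $1$ by the Gaussian Poincar\'e inequality. Chebyshev's inequality and \eqref{Ycoord} then give, uniformly in $m\geq k$,
\begin{equation}\label{orderk}
\Prob\left(\frac{c_3k}4\leq\Lambda_m\leq\frac{2k}{c_0}\right)\underset{k\to\infty}{\longrightarrow}1 .
\end{equation}

Let $\Psi_m(\lambda)$ be the probability that a noncentral $\chi_m^2$ variable with noncentrality $\lambda$ exceeds the $(1-\alpha)$-quantile of the central law. By the central limit theorem, $\Psi_m(s\sqrt{2m})\to\Phi(s-z_\alpha)$ for each $s\geq0$, when $m\to\infty$. The convergence is uniform in $s$, because these functions increase and their limit is continuous and tends to $1$. Theorem \ref{limit} gives $\mathcal R_{k,m}=\E\Psi_m(\Lambda_m)$. Thus \eqref{sandwich} follows from \eqref{orderk}. The two equivalences follow from \eqref{sandwich}, since $\Phi(-z_\alpha)=\alpha$.\zak

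\subsection{Proof of Proposition \ref{gauss}}\label{proof4}
For small $a$ we have $\|\beta+a\eta_t^2\|_4<1$. As in step $(iv)$ of Section \ref{proof2}, the assumptions hold, and $h_t\to1$ in $L^4$ when $a\to0$. Since $h_t=1+a\sum_{j\geq0}\beta^j\varepsilon_{t-1-j}^2$, the following limits hold in $L^2$:
\begin{align*}
\phi^\pm&\to\sum_{j\geq0}\beta^j(\eta_{t-1-j}^\pm)^2, & \phi_\beta/a&\to\sum_{j\geq0}j\beta^j\eta_{t-1-j}^2,\\
f^\pm&\to(\eta_{t-1}^\pm)^2, & g_\tau/a&\to\sum_{j\geq0}\beta^j\eta_{t-1-j}^2\left(\log\eta_{t-1-j}^2-1\right).
\end{align*}
Let $\chi(\eta_t)$ be the residual of $\eta_t^2\log\eta_t^2$ on $1$ and $\eta_t^2$. It is nonzero by \textbf{A1}. By symmetry, the variables $1$, $\eta_t^2-1$, $\eta_t|\eta_t|$ and $\chi(\eta_t)$ are orthogonal. Modulo the constants and the limits of $\phi^\pm$, the limit of $g_\tau/a$ is $\sum_j\beta^j\chi(\eta_{t-1-j})$. This variable is orthogonal to the five other limits. The six limits and the constant $1$ are therefore linearly independent. Moreover $f^++f^--1\to\sigma u_1$. Thus \eqref{crit} holds, with $b_\infty$ a negative multiple of $(1,1)'$.

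By \eqref{blaschke}, the squared distance from $\mathbf p_0$ to the span of $\mathbf p_\beta$ is $\beta^2$, and its squared distance to the span of $\mathbf p_\beta$ and $\dot{\mathbf p}_\beta$ is $\beta^4$. In the limit, the residuals of $f^++f^-$ and $f^+-f^-$ on $\mathcal G_0$ are thus orthogonal, with squared norms $(\kappa_\eta-1)\beta^4$ and $\kappa_\eta\beta^2$. The correlation of $\Sigma_\infty$ is
$$\varrho=\frac{\kappa_\eta-(\kappa_\eta-1)\beta^2}{\kappa_\eta+(\kappa_\eta-1)\beta^2}.$$
By \eqref{orthant}, $w_\infty=\pi^{-1}\arctan\big(\beta^{-1}\sqrt{\kappa_\eta/(\kappa_\eta-1)}\big)$. We conclude with \eqref{reach}.\zak

\end{document}
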